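# On a Short Proof that Sharpness-Aware Minimization Sharpens and Lifts Minima: A Perspective on Adding Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) replaces a loss by its maximum over a ball of radius $\rho$. The first main theorem of Park's thesis states that this operation leaves a locally quadratic minimum in place while making it sharper and shallower. We derive both quantitative conclusions from one identity, which holds because the radii of balls add. The proof uses no lemmas, case distinctions or reduction to one dimension.

The printed theorem cannot be proved literally. It refers to a Hessian that does not exist, and its depth formula presumes that the rim of the valley does not rise. We prove it for the quantities that the thesis actually computes, in every dimension and for every admissible $\rho$, with the exact sharpness constant. We then show that the depth formula also holds without the presumption, on the valley shrunk by $\rho$, up to a sharp threshold on $\rho$. Finally, we shorten the proof of the second main theorem, on asymmetric valleys, along a line, and disprove its higher-dimensional form.

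**Keywords** Sharpness-Aware Minimization, Robust Regularization, Escape Efficiency, Asymmetric Valleys

# Chapter 1. Introduction

Flat minima of a training loss have long been associated with good generalization [1, 2]. SAM [3] turns this association into an objective by scoring a parameter with the worst loss in a ball around it. A basic question is how this objective reshapes a valley of the loss.

Park [4] gave two answers. Motivated by the escape theory of stochastic gradient descent (SGD) [5], Theorem 3.2.1 of [4] states that **(a) SAM makes a locally quadratic minimum sharper and shallower**. Motivated by [6], Theorem 3.3.2 of [4] states that **(b) SAM moves a minimum toward the flat side of an asymmetric valley**. Our main subject is (a). Its only proof known to us is the original one, which establishes three one-dimensional lemmas, two of them by piecewise computation, and transfers them along a top eigenvector of the Hessian. Later, [7] studied escape for a variant of the SAM algorithm by linear stability, which concerns the iterates rather than the shape of the objective.

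Our ingredients are classical. The value $\lambda_{\max}\rho^2/2$ of the worst-case increase at a minimum is well known; see [8, Section 4.1]. Adding radii is the composition law for dilations in mathematical morphology [9]. The argument closest to ours is that of Lewis and Pang [10, Proposition 3.2], who compare moving the center of a ball with enlarging its radius to compute the calmness modulus of the same objective. Their introduction also computes the shifted minimum of an asymmetric function of one variable. Our estimate on the shrunken valley follows the idea of Blaschke's rolling ball [11], implemented with the usual quadratic bound for a gradient step. No result from these works is assumed below.

Our contributions are the following.

- We prove (a), for the depth and sharpness computed in [4], from a single identity (Theorem 3.2.1). This proof is independent of our other results.
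- We show that the literal depth statement is false, and give a correction with a sharp range of validity (Theorem 3.2.2).
- We obtain both parts of (b) along a line from one formula (Theorem 3.3.1), and show that (b) fails in the plane.

# Chapter 2. Preliminaries

Section 2.1 fixes the objective. Section 2.2 defines depth and sharpness and explains how we read the statement in [4]. Section 2.3 recalls asymmetric valleys.

**Primitives** Norms are Euclidean. We write $B_r(w)$ and $\bar B_r(w)$ for open and closed balls. The loss is $\mathcal L:\mathbb R^d\to\mathbb R$, and $w^*$ is a local minimum of it.

## 2.1 Sharpness-Aware Minimization

For a function $F$ and a fixed radius $\rho>0$, let
$$\tilde F(w)\triangleq\sup_{\|\epsilon\|\le\rho}F(w+\epsilon).$$
The SAM loss is $\tilde{\mathcal L}$. As in the theorems of [4], we study this exact objective and not its first-order approximation.

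## 2.2 Depth and Sharpness of a Minimum

**Assumption 2.2.1.** (Locally Quadratic, hypotheses of Theorem 3.2.1 of [4]) On an open neighborhood $D$ of $w^*$,
$$\mathcal L(w)=\mathcal L(w^*)+Q(w-w^*),\qquad Q(x)\triangleq\tfrac12x^\top Hx,$$
with $H$ symmetric. The largest open ball about $w^*$ inside $D$ is $B_r(w^*)$, and $0<\rho<r<\infty$.

Since $w^*$ is a local minimum, $H$ is positive semidefinite. Let $\lambda_{\max}$ and $\lambda_{\min}$ be its extreme eigenvalues, and let $v$ be a unit eigenvector for $\lambda_{\max}$.

**Definition 2.2.2.** (Depth) The rim level is $m\triangleq\inf_{\partial D}\mathcal L$. The depths below this level are
$$\Delta\mathcal L\triangleq m-\mathcal L(w^*),\qquad \Delta\tilde{\mathcal L}\triangleq m-\tilde{\mathcal L}(w^*).$$

This is the quantity computed in [4, Lemma 7.1.2]. That proof starts from the *literal depth* $\inf_{\partial D}\tilde{\mathcal L}-\tilde{\mathcal L}(w^*)$ and asserts that $\inf_{\partial D}\tilde{\mathcal L}=m$. The two depths agree exactly when this assertion holds, and it can fail (Example 5.2.1).

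**Definition 2.2.3.** (Sharpness) For $0<\delta<r-\rho$, the sharpness of $\tilde{\mathcal L}$ at scale $\delta$ is
$$\tilde\lambda_{\max}(\delta)\triangleq\frac{2}{\delta^2}\max_{\|x\|\le\delta}\left(\tilde{\mathcal L}(w^*+x)-\tilde{\mathcal L}(w^*)\right).$$

Applied to $\mathcal L$, the same expression gives $\lambda_{\max}$. The statement in [4] refers to the Hessian of $\tilde{\mathcal L}$ at $w^*$. Its proof [4, Lemma 7.1.3] acknowledges that $\tilde{\mathcal L}$ is not differentiable there, and substitutes this difference quotient at $x=\pm\delta v$. We will see that these points attain the maximum, so the two quantities coincide.

## 2.3 Asymmetric Valleys

For a unit vector $u$, let $f(t)\triangleq\mathcal L(w^*+tu)-\mathcal L(w^*)$. We assume that $f$ is continuous, and differentiable for $0<|t|<r$.

**Definition 2.3.1.** (Asymmetric and Symmetric Directions, [6] and [4]) Let $p>0$, $c\ge1$ and $b>a\ge0$.

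- The direction $u$ is **$(r,p,c,0)$-asymmetric** if $0<f'(t)<p$ and $f'(-t)<-cp$ for all $t\in(0,r)$.
- It is **$(r,a,b,0)$-symmetric** if $f'(t)$ and $-f'(-t)$ lie in $(a,b)$ for all $t\in(0,r)$.

# Chapter 3. Proposed Theory

Section 3.1 gives the idea. Sections 3.2 and 3.3 state the results, and Chapter 5 contains all proofs.

## 3.1 Motivation

In several dimensions, evaluating $\tilde{\mathcal L}$ at a general point is a constrained quadratic maximization. Depth and sharpness do not require this evaluation. Both depend only on the maxima of $\tilde{\mathcal L}$ over balls centered at $w^*$, including the ball of radius zero. A maximum over radius $\delta$ of maxima over radius $\rho$ is a single maximum over radius $\delta+\rho$, and the top eigenvalue gives its value.

## 3.2 Depth and Sharpness of the SAM Loss

**Theorem 3.2.1.** *(SAM sharpens and lifts a minimum) Under Assumption 2.2.1, $w^*$ minimizes $\tilde{\mathcal L}$ on $B_{r-\rho}(w^*)$. It is the only local minimum there if $H$ is positive definite. Moreover,*

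(i) $\displaystyle\Delta\mathcal L=\Delta\tilde{\mathcal L}+\frac{\lambda_{\max}}2\rho^2$, *which exceeds $\Delta\tilde{\mathcal L}$ unless $H=0$;*

(ii) $\displaystyle\tilde\lambda_{\max}(\delta)=\left(1+\frac{2\rho}{\delta}\right)\lambda_{\max}\ge\left(1+\frac{2\rho}{r-\rho}\right)\lambda_{\max}$ *for every $\delta\in(0,r-\rho)$.*

Part (ii) implies the bound of [4], which has $\rho$ in place of $2\rho$ because a factor of two is lost in the last display of its Lemma 7.1.3. Part (i) shows that the formula for the literal depth is true if and only if $\inf_{\partial D}\tilde{\mathcal L}=m$. It therefore covers every case in which that formula is true. The proof is in Section 5.1.1.

One may prefer a depth measured entirely by $\tilde{\mathcal L}$. A natural domain for this is the shrunken valley, where all perturbations stay in $D$:
$$D_\rho\triangleq\{w:\operatorname{dist}(w,\mathbb R^d\setminus D)>\rho\},\qquad \Delta_\rho\tilde{\mathcal L}\triangleq\inf_{\partial D_\rho}\tilde{\mathcal L}-\tilde{\mathcal L}(w^*).$$

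**Theorem 3.2.2.** *(The shrunken valley is shallower) Suppose that Assumption 2.2.1 holds, $\mathcal L$ is continuous and $H$ is positive definite. With $\kappa\triangleq\lambda_{\max}/\lambda_{\min}$,*
$$\frac{\lambda_{\max}}2\min\{\rho,r/\kappa\}^2\;\le\;\Delta\mathcal L-\Delta_\rho\tilde{\mathcal L}\;\le\;\frac{\lambda_{\max}}2\rho^2 .$$

Thus the shrunken valley is strictly shallower for every $\rho\in(0,r)$. Park's formula holds for it whenever $\rho\le r/\kappa$, which is the whole range if $d=1$. This threshold cannot be increased (Example 5.2.2). The proof is in Section 5.1.2.

**Remarks on escape time** In [4], faster escape is inferred by applying the exit-time theorem of [5] to $\tilde{\mathcal L}$. That theorem assumes a locally quadratic loss, whereas $\tilde{\mathcal L}$ has a corner at $w^*$ when $H\neq0$. We make no claim about exit times.

## 3.3 Bias of the SAM Loss on Asymmetric Valleys

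The function $\tilde f(t)=\max_{|s|\le\rho}f(t+s)$ is the SAM loss with perturbations restricted to the line along $u$, up to an additive constant. As in the proofs of [4], we consider it for $|t|<r-\rho$, where the perturbations stay in the valley.

**Theorem 3.3.1.** *(Along a line, SAM prefers the flat side) Let $0<\rho<r$, and let $t$ be a local minimum of $\tilde f$ with $|t|<r-\rho$.*

(i) *If $u$ is $(r,p,c,0)$-asymmetric, then $\frac{c-1}{c+1}\rho<t<\rho$.*

(ii) *If $u$ is $(r,a,b,0)$-symmetric, then $|t|<\frac{b-a}{b+a}\rho$.*

*In either case, such a local minimum exists when $\rho\le r/2$.*

This is the one-dimensional content of [4, Theorem 3.3.2]. The proof is in Section 5.1.3.

**Remarks on the restrictions** The passage to $\mathbb R^d$ in [4] identifies a maximum over a ball with a maximum over one of its diameters. Example 5.2.3 shows that the resulting statement is false. The condition $|t|<r-\rho$ cannot be dropped either (Example 5.2.4). We do not reassert the generalization corollary [4, Theorem 3.3.3], whose proof uses the unrestricted statement.

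# Chapter 4. Concluding Remark

The rise and the sharpening of a quadratic minimum both come from the expansion of $\frac{\lambda_{\max}}2(\rho+\delta)^2$. The term in $\rho^2$ is the rise of the floor, the term in $\delta^2$ is the original curvature, and the cross term is the added sharpness. These effects occur in every dimension. The height of the rim and the direction of the bias depend on more of the landscape than a single line reveals.

# Chapter 5. Supplementary Materials

## 5.1 Proofs of Theorems

By translation, we take $w^*=0$ and $\mathcal L(0)=0$ throughout this section.

### 5.1.1 Proof of Theorem 3.2.1

*Proof.* On $B_{r-\rho}(0)$ we have $\tilde{\mathcal L}=\tilde Q$. The function $\tilde Q$ is even, and it is convex as a maximum of convex functions. Hence $0$ minimizes it. If $H$ is positive definite, this attained maximum is strictly convex, so there is no other local minimum.

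The sums $x+\epsilon$ with $\|x\|\le\delta$ and $\|\epsilon\|\le\rho$ fill out $\bar B_{\delta+\rho}(0)$. Therefore, for $0\le\delta<r-\rho$,
$$\max_{\|x\|\le\delta}\tilde{\mathcal L}(x)=\max_{\|y\|\le\delta+\rho}\tfrac12y^\top Hy=\frac{\lambda_{\max}}2(\delta+\rho)^2, \tag{5.1}$$
with the maxima attained at $x=\pm\delta v$ and $y=\pm(\delta+\rho)v$. Setting $\delta=0$ gives $\tilde{\mathcal L}(0)=\lambda_{\max}\rho^2/2$, which is (i). Subtracting this value from (5.1) and multiplying by $2/\delta^2$ gives (ii). □

### 5.1.2 Proof of Theorem 3.2.2

*Proof.* Write $\lambda=\lambda_{\max}$ and $M=\inf_{\partial D_\rho}\tilde{\mathcal L}$. By (5.1),
$$\Delta\mathcal L-\Delta_\rho\tilde{\mathcal L}=\frac\lambda2\rho^2-(M-m). \tag{5.2}$$
By continuity, $\mathcal L=Q$ on $\bar D$. For $w\in\partial D_\rho$, the ball $\bar B_\rho(w)$ lies in $\bar D$ and meets $\partial D$. Hence $\tilde{\mathcal L}(w)=\tilde Q(w)\ge m$. So $M\ge m$, which gives the upper bound.

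Since $Q$ is coercive and $\partial D$ is closed and nonempty, some $z\in\partial D$ has $Q(z)=m$. Let $q=z-Hz/\lambda$ and $R=\|z-q\|$. Then $R\ge\lambda_{\min}\|z\|/\lambda\ge r/\kappa$. For every $y$,
$$Q(y)\le m+\langle Hz,y-z\rangle+\frac\lambda2\|y-z\|^2=m+\frac\lambda2\left(\|y-q\|^2-R^2\right).$$
The closed ball about $q$ of radius $\max\{\rho,R\}$ contains $z$, so it contains a ball $\bar B_\rho(x)$ that contains $z$. For this $x$,
$$\tilde Q(x)\le m+\frac\lambda2\left(\max\{\rho,R\}^2-R^2\right)=m+\frac\lambda2\left(\rho^2-\min\{\rho,R\}^2\right).$$
We have $0\in D_\rho$, and $x\notin D_\rho$ because $z\notin D$. So the segment $[0,x]$ meets $\partial D_\rho$ at some point $w$. As $\tilde Q$ is even and convex, $M\le\tilde Q(w)\le\tilde Q(x)$. Substituting into (5.2) gives the lower bound. □

### 5.1.3 Proof of Theorem 3.3.1

*Proof.* In both cases, $f$ strictly decreases on $[-r,0]$ and strictly increases on $[0,r]$. Hence
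$$\tilde f(s)=\max\{f(s-\rho),f(s+\rho)\}\qquad\text{for }|s|<r-\rho .$$
Suppose that $f(t+\rho)>f(t-\rho)$. Then $t+\rho>0$, and near $t$ the function $\tilde f=f(\cdot+\rho)$ is strictly increasing. This is impossible at a local minimum, and the reverse inequality is excluded in the same way. So $f(t-\rho)=f(t+\rho)$, which forces $t-\rho<0<t+\rho$.

By the mean value theorem, this equality reads $\beta(\rho-t)=\alpha(\rho+t)$, where $\alpha$ is a value of $f'$ on $(0,r)$ and $-\beta$ is a value of $f'$ on $(-r,0)$. Thus
$$t=\frac{\beta-\alpha}{\beta+\alpha}\,\rho .$$
Now $\beta>c\alpha>0$ gives (i), and $\alpha,\beta\in(a,b)$ gives (ii).

If $\rho\le r/2$, then $f(s+\rho)-f(s-\rho)$ increases strictly and continuously from a negative to a positive value on $[-\rho,\rho]$. Its zero $t$ satisfies $|t|<\rho\le r-\rho$. The function $\tilde f$ decreases just before $t$ and increases just after it, so $t$ is a local minimum. □

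## 5.2 Counterexamples

**Example 5.2.1.** (The literal depth need not decrease) For $\mathcal L(w)=w^2/2$ and $D=(-1,1)$, the literal depth is
$$\tfrac12(1+\rho)^2-\tfrac12\rho^2=\Delta\mathcal L+\rho.$$

Taking $D$ to be a whole basin of attraction does not rescue the formula. Let
$$\mathcal L(x,y)=\tfrac12\left((|x|-1)^2+y^2\right),\qquad D=\{x>0\},\qquad w^*=(1,0),$$
so that $r=1$ and $\Delta\mathcal L=1/2$. A vertical perturbation gives $\tilde{\mathcal L}(0,y)\ge(1+\rho^2)/2$. Equality holds at $y=0$, because $2\mathcal L(\epsilon)=1-2|\epsilon_1|+\|\epsilon\|^2$. Since $\tilde{\mathcal L}(w^*)=\rho^2/2$, the literal depth equals $\Delta\mathcal L$ for every $\rho\in(0,1)$.

**Example 5.2.2.** (The threshold $r/\kappa$ is sharp) Let $\mathcal L(x,y)=\frac12(x^2+\mu y^2)$ with $0<\mu<1$, and let $D=B_r(0)$. Then $\kappa=1/\mu$ and $m=\mu r^2/2$. Take $\mu r<\rho<r$.

The set $\partial D_\rho$ is the circle of radius $r-\rho$. For $w$ on this circle and off the vertical axis, $\tilde{\mathcal L}(w)\ge\mathcal L(rw/\|w\|)>m$. For $w=(0,r-\rho)$ and small $s=1-\cos\phi>0$,
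$$2\mathcal L\big(w+\rho(\sin\phi,\cos\phi)\big)=\mu r^2+2\rho(\rho-\mu r)s-(1-\mu)\rho^2s^2>2m .$$
The point $-w$ is handled by symmetry. By compactness $M>m$, so (5.2) shows that the upper bound in Theorem 3.2.2 is strict.

**Example 5.2.3.** (In the plane, SAM can prefer the steep side) Let $\mathcal L(x,y)=\max\{-5x,\;x+6|y|\}$. Its unique minimum is the origin, and $u=(1,0)$ is $(r,2,2,0)$-asymmetric for every $r$. Maximizing each linear piece over the ball gives
$$\tilde{\mathcal L}(x,y)=\max\{-5x+5\rho,\;x+6|y|+\sqrt{37}\,\rho\}.$$
This convex function has its only local minimum at $y=0$, $x=(5-\sqrt{37})\rho/6<0$. Theorem 3.3.2 of [4] would require $x\ge\rho/3$.

**Example 5.2.4.** (Perturbations must stay in the valley) The function $f(t)=\max\{-5t,\;t,\;25t-24\}$ is $(1,2,2,0)$-asymmetric. Let $\rho=0.9$. Since $f(-0.7)=f(1.1)$, the convex function $\tilde f$ has its only local minimum at $t=0.2$, which is less than $\rho/3$.
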